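\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{proposition}{\sc Proposition}
\newtheorem{definition}{\sc Definition}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wn}{\widehat W}

\begin{document}

\title{Bring your friend, lose your discount!\\ Hubs and welfare in dense referral networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the referral model of Carroni, Pin and Righi (2017), a monopolist sets an introductory price and a bonus, and may move her program to a denser network. They treat the introductory discount as negligible and find numerically that hubs align this move with welfare. We keep the discount and show that, in dense networks, hubs do the opposite. Suppose that valuations are uniform, uninformed consumers have a common large in--degree, and out--degrees have a regular tail. Scaling up all degrees then raises both profit and diffusion. Yet it lowers welfare for every power--law tail, and for tails $\exp(-k^\theta)$ with $\theta<1/3$, while it raises welfare for $\theta>1/3$. Net of communication costs, welfare falls for power--law exponents between $2$ and $3$ and rises for exponents above $3$. For tails heavier than the respective threshold, profitable but harmful moves occur at infinitely many densities even without regularity. We also determine the asymptotic worst--case size of the discount.
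\end{abstract}

\noindent\textbf{JEL classification}: D42, D83, D85.

\section{Introduction}\label{sec:intro}

A firm that launches a product through referrals has two ways to obtain more of them. It can raise the bonus, so that more of its customers talk. Or it can cut the introductory price, so that it has more customers who might talk. The two instruments differ for society. The bonus is a transfer, whereas the price cut expands the output of a monopoly.

\citet{CPR17}, henceforth CPR, build a model with both instruments. They ask whether a monopolist's decision to move her program to a denser, online network is good for welfare. Their answer turns on hubs. In their computations, profit and welfare may move in opposite directions on random networks, but rise together when both degree distributions are scale--free. Before making this comparison, they fix the introductory price at the monopoly level (their Assumption 1), because the discounts that they compute on random networks are minute.

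We ask how far this answer extends when the monopolist sets both instruments optimally. The discount does vanish as the network becomes dense. So does the share of consumers who never hear of the product. A denser network shrinks both, and the sign of the welfare change depends on which of the two is larger. This is decided by the upper tail of the influencers' degrees.

Our main results assume uniform valuations and a common in--degree $d$. They compare networks whose out--degrees have the same shape at different scales, for large $d$.

First, we find two thresholds (Proposition \ref{prop:regular}). For regular tails, multiplying the density by any fixed factor above one raises profit and diffusion. It would also raise welfare if the introductory price were frozen. With the optimal price, the outcome is the one in Table \ref{tab}. On random networks incentives are aligned. On scale--free networks with exponent $2<\gamma<3$, the monopolist moves online and welfare falls, even after crediting the communication costs saved. At $\gamma=2.1$, each unit of profit that she gains destroys, in the limit, five units of total surplus.

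\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Out--degree distribution & Profit, diffusion & Welfare & Net welfare\\
\hline
Power law $k^{-\gamma}$, $2<\gamma<3$ & rise & falls & falls\\
Power law $k^{-\gamma}$, $\gamma>3$ & rise & falls & rises\\
Lognormal & rise & falls & rises\\
Tail $\exp(-k^{\theta})$, $\theta<1/3$ & rise & falls & rises\\
Tail $\exp(-k^{\theta})$, $\theta>1/3$ & rise & rises & rises\\
Binomial or Poisson & rise & rises & rises\\
\hline
\end{tabular}
\caption{Effect of scaling up a dense network. Welfare is defined as in CPR. Net welfare subtracts communication costs.}
\label{tab}
\end{table}

Second, the negative half of the table does not come from our choice of distributions (Proposition \ref{prop:any}). For an arbitrary shape $X$ of the out--degrees, alignment at all large densities requires $\E\exp(sX^{1/3})<\infty$ for some $s>0$. For net welfare it requires all moments of order below two to be finite. The table shows that the exponents $1/3$ and $2$ cannot be raised.

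Third, we measure the error in CPR's assumption (Proposition \ref{prop:size}). If $c$ is the cost of communication, the largest discount over all out--degree distributions is asymptotic to $c(\ln d)^2/d$. At any density, welfare exceeds its full--information level by a factor of at most $16/15$, and this constant is sharp.

Finally, the formula behind the welfare threshold extends to general smooth demand and to heterogeneous in--degrees whose lower end grows in proportion to their mean (Proposition \ref{prop:general}).

Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} presents the model. Section \ref{sec:virtual} contains the results and Section \ref{sec:concl} discusses their limits. Proofs are in the appendices.

\section{Related literature}\label{sec:lit}

The closest work is CPR, whose model we use. Their Proposition 7 already gives a profitable move that lowers welfare. There, a few super--hubs are added to the network and the monopolist chooses to inform fewer people. In our Proposition \ref{prop:regular} the shape of the network is unchanged, she informs \emph{more} people, and welfare still falls. The later version, \citet{CPR20}, adds private communication and again finds that hubs favor both profit and diffusion. It makes first--period demand inelastic, which removes the discount, and refers to CPR for the robustness of this simplification.

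The idea that word of mouth lowers prices is not ours. \citet{Campbell13} shows that a monopolist cuts her price to stimulate unpaid word of mouth, and that consumers can gain from this. \citet{CUZ24} find that consumer surplus can be non--monotone in network density in a model of entry. \citet{BGL01} treat price cuts and referral rewards as alternative instruments, and \citet{LJJ17} and \citet{KO20} compare rewards with early discounts and with free contracts. \citet{LSV17} study the form of the reward at a given price. Discounts for influential consumers also arise under consumption externalities \citep{CBO12,FG16}. To our knowledge, none of these papers determines for which degree distributions the loss of the discount outweighs the gain in diffusion.

Two standard tools shape our argument. The seller acts as a monopsonist in the market for messages \citep{Robinson33}, and her price responds to the value of a customer at the pass--through rate \citep{WF13}. The exponent $3$ is also critical for epidemics on networks \citep{PV01}, but for a different reason: our critical exponent moves with the curvature of demand.

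\section{Model}\label{sec:model}

A mass $1-\beta$ of consumers knows about a product and a mass $\beta\in(0,1)$ does not. Production is free. Valuations are uniform on $[0,1]$ and independent of everything else. Links run from informed to uninformed consumers. The out--degree $K$ of an informed consumer has distribution $f$ and mean $\mu$. Until Section \ref{sec:general}, every uninformed consumer has in--degree $d$, as in CPR's Propositions 4--6. Counting links gives $\mu=\mu_d=\beta d/(1-\beta)$.

The monopolist first sets a price $p_1$, at which a share $q=1-p_1$ of the informed buy. As in CPR, they do not take future bonuses into account when buying. She then sets a price $p_2$ for the uninformed and a bonus $b$ per referred buyer, which is shared among those who informed him. A first--period buyer can inform all his out--neighbors at a lump--sum cost $c>0$.

If a share $\rho$ of the buyers' links is used, the active share of all links is $L=q\rho$. The share of uninformed consumers reached, and the expected number of bonuses per active link, are
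\[
\Gamma(L)=1-(1-L)^d,\qquad \phi=(1-p_2)\frac{\Gamma(L)}{dL}.
\]
A buyer of degree $k$ talks if $kb\phi\ge c$, and may mix when indifferent. Hence the cheapest bonus that implements $\rho>0$ is $b=c/(\Lambda(\rho)\phi)$, where
\[
\Lambda(\rho)=\max\{k:\ \E[K;\,K\ge k]\ge\rho\mu\}
\]
is the degree of the marginal sender.\footnote{We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$. As in CPR's equations (6)--(7), $\rho$ is a share of links, not of senders.} Put $C_f(\rho)=\mu\rho/\Lambda(\rho)$ and $C_f(0)=0$, and note that $C_f(\rho)/\rho$ is nondecreasing. The total bonus bill $B=\beta b(1-p_2)\Gamma(L)$ and the senders' total cost $S$ are
\begin{equation}\label{eq:BS}
B=(1-\beta)c\,q\,C_f(\rho),\qquad S=(1-\beta)c\,q\int_0^\rho \frac{C_f(r)}{r}\,dr\ \le\ B .
\end{equation}
The integral is the share of buyers who talk. Since $B$ does not depend on $p_2$, the monopolist sets $p_2=1/2$.

Let $\delta=1/2-p_1=q-1/2$ be the \emph{discount}, and define
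\[
U=\frac\beta4\bigl(1-\Gamma(L)\bigr),\qquad M=\frac\beta4\,L\,\Gamma'(L).
\]
Here $U$ is the revenue lost on consumers who are not reached, and $M$ is the marginal revenue from a proportional increase in messages. Profit is $\pi=(1-\beta)q(1-q)+\beta\Gamma(L)/4-B$. Under full information it would be $1/4$, so the monopolist chooses $(q,\rho)\in[0,1]^2$ to minimize the gap
\begin{equation}\label{eq:J}
J=\tfrac14-\pi=(1-\beta)\delta^2+U+B .
\end{equation}
A minimum exists because $C_f$ is lower semicontinuous. It respects CPR's constraint $b\le p_2$ because $\rho=0$ is available. Our statements hold for every selection of optimal policies, and limits are taken with $\beta$ and $c$ fixed.

\begin{proposition}\label{prop:foc}
Every optimal policy has $\delta\ge0$ and
\begin{equation}\label{eq:foc}
2(1-\beta)\,q\,\delta\le M-B,\qquad\text{with equality if } q<1 .
\end{equation}
As $d\to\infty$, uniformly in $f$, we have $0<J\le(1+o(1))(1-\beta)c\,\dfrac{\ln d}{d}$.
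\end{proposition}
\begin{proof}
See Appendix \ref{app:foc}.
\end{proof}

\subsection{Misalignment of incentives}

CPR measure welfare by the sum of the valuations of those who buy:
\begin{equation}\label{eq:W}
W=(1-\beta)\Bigl(q-\frac{q^2}2\Bigr)+\frac{3\beta}8\Gamma(L)=\frac38+(1-\beta)\frac{\delta(1-\delta)}2-\frac32U .
\end{equation}
We also consider \emph{net welfare}, $\Wn=W-S$. Comparing \eqref{eq:J} with \eqref{eq:W} shows the risk in neglecting a small discount. Its effect on first--period revenue is of second order, but its effect on welfare is of first order.

By Proposition \ref{prop:foc}, the quantities $\delta$, $U$, $B$ and $S$ tend to zero as $d\to\infty$, uniformly in $f$. So for large $d$ we have equality in \eqref{eq:foc}, and
\begin{equation}\label{eq:key}
W-\frac38=\frac{1-\delta}{2(1+2\delta)}\,(M-B)-\frac32U .
\end{equation}
Moreover $\pi\to1/4$ from below, while $W$ and $\Wn$ tend to $3/8$. This gives a simple test. \emph{If a network has $W>3/8$, then every network with a large enough common in--degree yields strictly more profit and strictly less welfare.} The same test applies to $\Wn$.

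\section{Moving virtual}\label{sec:virtual}

We compare members of a family $(f_d)$ of out--degree distributions with means $\mu_d$. A subscript $d$ refers to the network with in--degree $d$ and to its optimal policy, and $C_d$ stands for $C_{f_d}$.

\begin{definition}
Let $X\ge0$ have mean one, and let $V$ be uniform on $[0,1)$ and independent of $X$. The family with \emph{shape} $X$ has out--degrees $K_d=\lfloor\mu_dX+V\rfloor$.
\end{definition}

These degrees are integers with mean exactly $\mu_d$, and they increase with $d$. Raising $d$ is therefore a first--order stochastic dominance shift of both degree distributions, which is what CPR call moving online.

\subsection{Regular tails}

What matters is how fast the degree of the marginal sender rises as the program becomes more selective.

\begin{definition}
Let $a>0$ and $\nu\in[0,1]$, or let $(a,\nu)=(0,1)$. A family is \emph{regular of type $(a,\nu)$} if there are $\sigma\in(0,1/2)$ and a positive, nonincreasing, continuously differentiable function $\lambda$, defined for small $\rho>0$, such that
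\[
\Lambda_d(\rho)=\mu_d\,\lambda(\rho)\bigl(1+O(d^{-\sigma})\bigr)\quad\text{uniformly for } d^{-2}\le\rho\le d^{-1/2},
\]
and
\[
\eta(\rho):=-\frac{\rho\lambda'(\rho)}{\lambda(\rho)}=\frac{a+o(1)}{(\ln(1/\rho))^{\nu}}\quad\text{as }\rho\to0 .
\]
We write $\eta_0=\lim_{\rho\to0}\eta(\rho)$, which equals $a$ if $\nu=0$ and $0$ otherwise.
\end{definition}

Appendix \ref{app:types} verifies the following types. In the first and third rows, $X$ has a continuous density $h$ on a half--line.
\begin{center}
\begin{tabular}{lll}
\hline
Family & Description & Type $(a,\nu)$\\
\hline
Power law & $h(y)\sim Ay^{-\gamma}$, $\gamma>2$ & $(1/(\gamma-2),\,0)$\\
Lognormal & $\ln X$ normal with variance $s^2$ & $(s/\sqrt2,\,1/2)$\\
Stretched exponential & $h(y)\sim Ay^{\alpha}\exp(-sy^{\theta})$, $s,\theta>0$ & $(1/\theta,\,1)$\\
Random network & $K_d$ binomial or Poisson & $(0,\,1)$\\
\hline
\end{tabular}
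\end{center}

\begin{proposition}\label{prop:regular}
For a regular family of type $(a,\nu)$, as $d\to\infty$,
\begin{equation}\label{eq:main}
\frac{W_d-3/8}{1/4-\pi_d}=\frac{a+o(1)}{2(\ln d)^{\nu}}-\frac{3}{2\ln d},
\qquad
\frac{\Wn_d-3/8}{1/4-\pi_d}\longrightarrow\frac{\eta_0}2-\frac1{1+\eta_0}.
\end{equation}
Moreover, for every $\kappa>1$ there is $d_0$ such that each move from $d\ge d_0$ to $d'\ge\kappa d$:
\begin{enumerate}[(i)]
\item strictly raises profit and the share of consumers reached;
\item strictly lowers $W$ if $\nu<1$ or $a>3$, and strictly raises it if $\nu=1$ and $a<3$;
\item strictly lowers $\Wn$ if $\eta_0>1$, and strictly raises it if $\eta_0<1$;
\item would strictly raise both $W$ and $\Wn$ if $p_1$ were frozen at $1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:regular}.
\end{proof}

Table \ref{tab} follows, since $a>3$ means $\theta<1/3$ for stretched exponentials and $\eta_0>1$ means $\gamma<3$ for power laws. For a power law, the welfare lost per unit of profit gained converges to
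\[
\frac1{2(\gamma-2)}\quad\text{for }W,\qquad\qquad \frac{(3-\gamma)(2\gamma-3)}{2(\gamma-1)(\gamma-2)}\quad\text{for }\Wn .
\]
Both ratios diverge as $\gamma\downarrow2$, that is, as hubs become dominant. By (iv), the discount is the only cause of the loss.

The intuition is as follows. With one percent more customers, the seller can send the same number of messages through a more select group. The marginal sender then has $\eta$ percent more links, so the bonus falls by $\eta$ percent. The value of enlarging the customer base is thus $M-B\approx\eta B$. It acts as a subsidy to first--period sales and, by \eqref{eq:key}, adds about $\eta B/2$ to welfare. Against this stand the consumers who are not reached. In a dense network the seller pays for a number of messages per consumer that is of order $\ln d$, and the revenue lost on those she misses is only $U\approx B/\ln d$. The sign of $W-3/8$ is therefore that of $\eta-3/\ln d$. Moving online shrinks $B$ and pulls welfare toward $3/8$ from whichever side it was on.

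\subsection{Arbitrary shapes}

One might hope that some other distribution with hubs restores alignment. The next result rules this out for all tails beyond the thresholds.

\begin{proposition}\label{prop:any}
Consider the family with shape $X$, for any $X\ge0$ with mean one.
\begin{enumerate}[(i)]
\item If $\E\exp(sX^{1/3})=\infty$ for every $s>0$, then $W_d>3/8$ for infinitely many $d$.
\item If $\E X^{\alpha}=\infty$ for some $\alpha\in(1,2)$, then $\Wn_d>3/8$ for infinitely many $d$.
\item If $X$ is unbounded and, for some $\kappa>1$, there are arbitrarily large $y$ with $\Pr[y<X<\kappa y]=0$, then $\Wn_d>3/8$ for infinitely many $d$.
\end{enumerate}
From each such $d$, every move to a sufficiently dense member of the family strictly raises profit and strictly lowers the welfare measure in question.
\end{proposition}
\begin{proof}
See Appendix \ref{app:any}.
\end{proof}

The proof uses revealed preference. If welfare stays below $3/8$, then \eqref{eq:key} caps the marginal value $M$ of messages. This caps the speed at which profit can approach $1/4$. But a heavy tail would let the seller approach $1/4$ faster, by paying hubs only.

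By Proposition \ref{prop:regular}, part (i) fails if $1/3$ is replaced by any larger number, and part (ii) fails if $2$ is. Part (iii) explains why our positive results need regularity. It applies to any unbounded $X$ supported on a geometric progression, however fast the probabilities decay. So no upper bound on the tail, short of boundedness, guarantees alignment.

\subsection{The size of the discount}

We now ask how accurate CPR's Assumption 1 is in the worst case.

\begin{proposition}\label{prop:size}
\begin{enumerate}[(i)]
\item As $d\to\infty$, with suprema over all out--degree distributions of mean $\mu_d$,
\[
\sup_f\,\delta\sim c\,\frac{(\ln d)^2}{d},\qquad
\sup_f\Bigl(W-\frac38\Bigr)\sim\sup_f\Bigl(\Wn-\frac38\Bigr)\sim\frac{(1-\beta)c}{2}\,\frac{(\ln d)^2}{d}.
\]
\item For all $\beta$, $c$, $d$ and $f$, we have $W\le\frac25=\frac{16}{15}\cdot\frac38$. The constant cannot be lowered.
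\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:size}.
\end{proof}

The worst networks in (i) have a few super--hubs who are just well enough connected for the seller to rely on them alone. The discount is then her only way to get more messages.

The example for (ii) is homogeneous. Let $\beta=4/5$, $d=1$, $K=4$ and $c\to0$. The seller gives the product away in the first period. Doubling all degrees raises $p_1$ from $0$ to $1/4$ and profit from $1/5$ to $9/40$, and lowers welfare from $2/5$ to $3/8$. So the welfare statement in CPR's Proposition 4, on homogeneous networks, also depends on their Assumption 1.

\subsection{General case}\label{sec:general}

\paragraph{Demand.} Let the inverse demand $P$ be continuous, nonnegative and strictly decreasing on $[0,1]$. Assume that $R(q)=qP(q)$ has a unique maximizer $q_m\in(0,1)$, is twice continuously differentiable near it, and has $R''(q_m)<0$. Full--information profit and welfare are $R_m=R(q_m)$ and $W_m=\int_0^{q_m}P$. The pass--through rate is $\tau=P(q_m)/(q_m|R''(q_m)|)$.

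\paragraph{In--degrees.} Let the in--degree $D$ be random, with distribution $g_d$ and mean $d$. We say that in--degrees have a \emph{floor} $y_0>0$ if, for every $\zeta>0$, the probability of $D\le(y_0-\zeta)d$ decays faster than any power of $d$, while that of $D\le(y_0+\zeta)d$ has a positive lower limit. This covers binomial and Poisson in--degrees. It also covers $D=\lfloor dY+V\rfloor$ for any $Y$ with mean one that is bounded away from zero, such as a Pareto variable.

CPR's formula for the value of a link is $\phi=q_2H(L)/L$, where $q_2$ is the probability that an informed receiver buys and
\[
H(L)=\sum_{k\ge1}g_d(k)\,\frac{1-(1-L)^k}{k}.
\]
A link is more likely to point to a consumer who has many links \citep{Feld91}, and weighting receivers accordingly gives $H(L)=\Gamma(L)/d$ instead. The two formulas agree when in--degrees are equal. We allow either.

\begin{proposition}\label{prop:general}
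Let demand be as above, let in--degrees have a floor, and let out--degrees be regular of type $(a,\nu)$. Under either formula for $H$, we have $\pi_d<R_m$, $\pi_d\to R_m$, and
\[
\frac{W_d-W_m}{R_m-\pi_d}=\frac{\tau a+o(1)}{(\ln d)^{\nu}}-\frac{W_m/R_m}{\ln d}.
\]
Under the link--weighted formula, also $(\Wn_d-W_m)/(R_m-\pi_d)\to\tau\eta_0-1/(1+\eta_0)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

Thus, for every such demand, power--law out--degrees eventually put welfare above its limit, even when in--degrees are scale--free too. The critical stretched exponent is $\theta=\tau R_m/W_m$. Under the link--weighted formula, the critical power--law exponent for net welfare solves $(\gamma-2)^2=\tau(\gamma-1)$. Uniform valuations give $\tau=1/2$ and $W_m/R_m=3/2$, and so the values $1/3$ and $3$.

\section{Conclusion}\label{sec:concl}

Hubs make a large customer base valuable to a seller who pays for referrals, and she returns part of this value through the introductory price. A denser network makes referrals cheap and weakens that motive. In dense networks with a heavy enough tail, the lost discount is worth more to society than the extra diffusion. The alignment that CPR associate with hubs therefore does not extend to the model in which the seller chooses her first price optimally.

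Our results have limits. The thresholds are asymptotic, and the changes in both profit and welfare vanish as $d$ grows. We scale up a fixed shape, whereas CPR's computations vary the exponent with a minimum degree of one, so we make no claim about their figures. We do not settle the critical cases, $\theta=1/3$ for welfare and $\gamma=3$ for net welfare. Finally, consumers who anticipate their bonuses when buying would change the seller's problem, and the thresholds may differ in that model.

\appendix

\section{Preliminary results}

Throughout, $\ell=\ln d$, and $A$ denotes a positive constant that may change from line to line. We write $\asymp$ for equality up to constant factors. For $L<1$ put
\[
x=-d\ln(1-L),\qquad z=\frac{dL}{1-L},\qquad\text{so that}\qquad U=\frac\beta4e^{-x},\quad M=zU,\quad z\ge x .
\]

\subsection{Proof of Proposition \ref{prop:foc}}\label{app:foc}

Suppose $q<1/2$. The policy $(1/2,2q\rho)$ leaves $L$ unchanged, weakly lowers $B=\beta cdL/\Lambda(\rho)$, and strictly raises first--period revenue. So $\delta\ge0$. For fixed $\rho$, the gap $J$ is differentiable in $q$, with $q\,\partial J/\partial q=2(1-\beta)q\delta-M+B$. This gives \eqref{eq:foc}, and in particular $M\ge B$.

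Since $\E[K;\,K<(1-\rho)\mu]\le(1-\rho)\mu$, we have
\begin{equation}\label{eq:markov}
\Lambda(\rho)\ge(1-\rho)\mu .
\end{equation}
The policy $(1/2,2\ell/d)$ therefore has $U\le\beta/(4d)$ and $B\le(1+o(1))(1-\beta)c\ell/d$. This proves the upper bound on $J$. Finally $J>0$, because $U>0$ if $\rho=0$ and $B>0$ otherwise. \qed

\medskip
We record two consequences for optimal policies. From $U\le J$,
\begin{equation}\label{eq:lower}
z\ge x\ge\ell-\ln\ell-O(1),\qquad L\ge(1-o(1))\,\ell/d .
\end{equation}
From $M\le d\,e^{-(d-1)L}$,
\begin{equation}\label{eq:upper}
M\ge d^{-A}\quad\Longrightarrow\quad L=O(\ell/d).
\end{equation}

\subsection{Rounding and the types of the examples}\label{app:types}

For a shape $X$ and $\rho\in(0,1)$, define
\[
T(y)=\E[X;\,X\ge y],\qquad \lambda(\rho)=\max\{y:T(y)\ge\rho\},\qquad C(\rho)=\rho/\lambda(\rho).
\]
Then $C>0$, the ratio $C(\rho)/\rho$ is nondecreasing, and $\E[X;\,X>\lambda(\rho)]\le\rho$. Let $\varepsilon_d=2/\mu_d$.

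\begin{lemma}\label{lem:round}
If $\varepsilon_d<1$ and $0<\rho\le1/2$, then
\[
\Lambda_d((1-\varepsilon_d)\rho)\ge(1-\varepsilon_d)\mu_d\lambda(\rho),\qquad \mu_d\lambda((1-\varepsilon_d)\rho)\ge(1-\varepsilon_d)\Lambda_d(\rho).
\]
Equivalently, $C_d((1-\varepsilon_d)\rho)\le C(\rho)$ and $C((1-\varepsilon_d)\rho)\le C_d(\rho)$.
\end{lemma}
\begin{proof}
We have $|K_d-\mu_dX|<1$. As in \eqref{eq:markov}, $\lambda(\rho)\ge1/2$. So on the event $X\ge\lambda(\rho)$,
\[
K_d\ge(1-\varepsilon_d)\mu_dX\ge(1-\varepsilon_d)\mu_d\lambda(\rho).
\]
The expectation of $K_d$ over this event is at least $(1-\varepsilon_d)\rho\mu_d$, which proves the first inequality. For the second, exchange the roles of $K_d$ and $\mu_dX$, using $\Lambda_d(\rho)\ge\mu_d/2$.
\end{proof}

If $X$ has a positive continuous density $h$ on a half--line, then $\lambda=T^{-1}$ near $0$, and $\eta(\rho)=T(y)/(y^2h(y))$ at $y=\lambda(\rho)$.
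\begin{itemize}
\item For a power law, $T(y)\sim y^2h(y)/(\gamma-2)$.
\item For the lognormal, $T(y)=1-\Phi(w)$, where $\Phi$ is the standard normal c.d.f.\ and $w=(\ln y-s^2/2)/s$. So $\eta\sim s/w$ and $\ln(1/\rho)\sim w^2/2$.
\item For a stretched exponential, l'H\^opital's rule gives $T(y)\sim y^{2-\theta}h(y)/(s\theta)$. So $\eta\sim1/(s\theta y^\theta)$ and $\ln(1/\rho)\sim sy^\theta$.
\end{itemize}
In each case $\eta$ is bounded near $0$, so Lemma \ref{lem:round} gives $C_d=C\cdot(1+O(1/d))$ uniformly there. These families are thus regular, with the stated types.

If $K_d$ is binomial or Poisson, its size--biased version is one plus a binomial or Poisson variable of mean at most $\mu_d$. Chernoff's bound gives $\Lambda_d(\rho)\le\mu_d+O(\sqrt{d\ell})$ for $\rho\ge d^{-2}$. Together with \eqref{eq:markov}, this gives regularity with $\lambda\equiv1$ and $\sigma=1/3$.

\section{Other formal proofs}

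\subsection{Proof of Proposition \ref{prop:regular}}\label{app:regular}

Put $C(\rho)=\rho/\lambda(\rho)$. Its elasticity is $1+\eta(\rho)$, so
\begin{equation}\label{eq:logC}
\ln(1/C(\rho))\sim(1+\eta_0)\ln(1/\rho)\quad\text{as }\rho\to0 .
\end{equation}
By regularity, $C_d=C\cdot(1+O(d^{-\sigma}))$ on $[d^{-2},d^{-1/2}]$.

\medskip\noindent\textbf{Step 1: the scale of the program.} By \eqref{eq:lower}, $\rho\ge L\ge1/d$ for large $d$. Hence
\[
M\ge B\ge\tfrac12(1-\beta)c\,C_d(1/d)\ge d^{-A}.
\]
By \eqref{eq:lower} and \eqref{eq:upper}, $\rho\asymp L\asymp\ell/d$. So $z\sim x\sim dL\asymp\ell$ and $\ln(1/\rho)\sim\ell$.

\medskip\noindent\textbf{Step 2: the markdown.} Keep $q$ fixed and replace $\rho$ by $\rho e^t$, where $t=\pm d^{-\sigma/2}$. The derivative of $U$ with respect to $\ln L$ is $-M$. The elasticity of $M$ with respect to $L$ is $1-(d-1)L/(1-L)$, which is $O(\ell)$ in this range. So $U$ changes by
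\[
-Mt\,\bigl(1+O(|t|\ell)\bigr).
\]
The change in $\ln B$ is $t\,(1+(a+o(1))\ell^{-\nu})+O(d^{-\sigma})$. Since $d^{-\sigma}=t^2$ and $|t|=o(\ell^{-2})$, the bill changes by
\[
Bt\,\bigl(1+(a+o(1))\ell^{-\nu}\bigr).
\]
By optimality, the sum of the two changes is nonnegative for both signs of $t$. Therefore
\begin{equation}\label{eq:markdown}
M=B\bigl(1+(a+o(1))\ell^{-\nu}\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: welfare.} By \eqref{eq:foc} and \eqref{eq:markdown}, $\delta=O(B)$. Also $U=M/z\asymp B/\ell$. So $J\sim B$. By \eqref{eq:logC},
\[
x=\ln(1/B)+O(\ln\ell)\sim(1+\eta_0)\ell .
\]
Since $z\sim x\sim dL$ and $M\sim(1+\eta_0)B$, it follows that
\begin{equation}\label{eq:asym}
U\sim\frac B\ell,\qquad J\sim B\sim j(d):=\frac{(1-\beta)c}{2}\;C\!\Bigl(\frac{2(1+\eta_0)\ell}{d}\Bigr).
\end{equation}
Substituting \eqref{eq:markdown} and \eqref{eq:asym} into \eqref{eq:key} gives the first formula in \eqref{eq:main}.

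\medskip\noindent\textbf{Step 4: net welfare.} By \eqref{eq:BS},
\[
\frac SB=\int_0^1\frac{C_d(s\rho)}{s\,C_d(\rho)}\,ds .
\]
The integrand is at most one, and for each fixed $s$ it converges to $s^{\eta_0}$. By dominated convergence, $S/B\to1/(1+\eta_0)$. This gives the second formula in \eqref{eq:main}.

\medskip\noindent\textbf{Step 5: comparing densities.} Since $C(r)/r$ is nondecreasing, uniformly over $d'\ge\kappa d$,
\[
\frac{j(d')}{j(d)}\le\frac{d\ln d'}{d'\ln d}\le\frac{1+o(1)}{\kappa}.
\]
So any sequence asymptotic to a positive multiple of $j(d)\ell^{-s}$, with $s\ge0$, is strictly smaller at $d'$ than at $d$, once $d$ is large. By \eqref{eq:asym} this applies to $J$ and $U$, which proves (i). By \eqref{eq:main} it applies to $|W_d-3/8|$ and $|\Wn_d-3/8|$ in the cases listed, and \eqref{eq:main} also gives the signs of these differences. This proves (ii) and (iii).

For (iv), freeze $q=1/2$. The bound on $J$ in Proposition \ref{prop:foc} still holds, since its test policy has $q=1/2$. We still have $M\ge B$, because lowering $\rho$ lowers $B$ at least in proportion. So \eqref{eq:markdown}, \eqref{eq:asym} and the limit of $S/B$ remain valid. Now $W=3/8-3U/2$ and $\Wn=W-S$, and both $U$ and $S$ fall. \qed

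\subsection{Proof of Proposition \ref{prop:any}}\label{app:any}

If the conclusion of (i), (ii) or (iii) fails, then $\Wn_d\le3/8$ for all large $d$. We assume this throughout.

\medskip\noindent\textbf{Step 1: a cap on $M$.} By Lemma \ref{lem:round}, $C_d(\rho_d)\ge C((1-\varepsilon_d)\min\{\rho_d,1/2\})$. Since $B_d\to0$, this forces $\rho_d\to0$. Thus $z_d\sim x_d\sim d\rho_d/2$, and these tend to infinity by \eqref{eq:lower}. From \eqref{eq:key} we get $(1+O(\delta))(M-B)\le3M/z+2S$, so
\begin{equation}\label{eq:cap}
B\le M\le(1+o(1))(B+2S)\le(3+o(1))B .
\end{equation}
Hence $\delta=O(B)=O(\ell/d)$, $U=o(B)$, and $J\sim B\asymp M$.

\medskip\noindent\textbf{Step 2: imitating a denser network.} Let $d/2\le d'<d$, and put
\[
\vartheta=(1-\varepsilon_d)(1-\varepsilon_{d'}),\qquad \Delta=1-d'/d+2\varepsilon_{d'} .
\]
In network $d'$ use the policy $(q_d,\vartheta\rho_d)$. Lemma \ref{lem:round}, applied twice, gives $C_{d'}(\vartheta\rho_d)\le C_d(\rho_d)$, so the bill is at most $B_d$. With $L=L_d$,
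\[
\ln\frac{(1-\vartheta L)^{d'}}{(1-L)^d}\le\frac{L}{1-L}\bigl(d'(1-\vartheta)+d-d'\bigr)\le z_d\Delta .
\]
Therefore
\begin{equation}\label{eq:imitate}
J_{d'}\le J_d+U_d\,(e^{z_d\Delta}-1).
\end{equation}
First take $d'=d-1$. Then $\Delta=O(1/d)$ and $z_d\Delta=O(\rho_d)\to0$, so
\begin{equation}\label{eq:slow}
J_{d-1}\le J_d+O(M_d/d)\le(1+O(1/d))\,J_d .
\end{equation}
Iterating gives $J_d\ge d^{-A}$. Since $M\asymp J$, \eqref{eq:upper} yields $z_d=O(\ell)$.

Now write $I_n=J_{n^2}$, and take $d=n^2$ and $d'=(n-1)^2$ in \eqref{eq:imitate}. Then $\Delta=2/n+O(n^{-2})$, so
\begin{equation}\label{eq:rec}
I_{n-1}\le I_n+\frac2n\Bigl(1+O\Bigl(\frac{\ln n}n\Bigr)\Bigr)M_{n^2}.
\end{equation}
For an upper bound on $I_n$, put $r_n=14\ln n/n^2$. The policy $(1/2,(1-\varepsilon_{n^2})r_n)$ and Lemma \ref{lem:round} give, for large $n$,
\begin{equation}\label{eq:test}
I_n\le n^{-6}+c\,C(r_n).
\end{equation}

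\medskip\noindent\textbf{Step 3: proof of (i).} Suppose that $W_d\le3/8$ for all large $d$. Then \eqref{eq:key} gives $M-B\le(3+O(\delta))U$. Since $B\le J-U$ and $U=M/z$,
\[
M\le J+(2+O(\delta))\,M/z .
\]
By \eqref{eq:lower}, at $d=n^2$ this gives $M/I_n\le1+1/\ln n+O(\ln\ln n/(\ln n)^2)$. So \eqref{eq:rec} yields
\[
\ln\frac{I_{n-1}}{I_n}\le\frac2n+\frac2{n\ln n}+O\Bigl(\frac{\ln\ln n}{n(\ln n)^2}\Bigr).
\]
The error term is summable, so $I_n\ge1/(A\,n^2(\ln n)^2)$. By \eqref{eq:test}, $\lambda(r_n)=r_n/C(r_n)\le A(\ln n)^3$. Hence $\Pr[X>A(\ln n)^3]\le r_n\le1/n$ for all large $n$. Thus $X^{1/3}$ has an exponentially decaying tail, contrary to the hypothesis of (i).

\medskip\noindent\textbf{Step 4: bounding the communication cost.} Let $\Sigma_n=\sum_{m\ge n}2I_m/m$, which is finite by Proposition \ref{prop:foc}. We show that
\begin{equation}\label{eq:Sbound}
S_{n^2}\le\Sigma_n+o(I_n+\Sigma_n).
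\end{equation}
Fix $\zeta\in(0,1/4)$ and put $c_0=(1-\beta)c/2$. We claim that, for large $d$ and all $d''\ge d$,
\begin{equation}\label{eq:future}
J_{d''}\ge c_0\,C\bigl((1-2\zeta)\rho_d\,d/d''\bigr).
\end{equation}
If $\rho_{d''}\ge(1-\zeta)\rho_d\,d/d''$, this follows from $J_{d''}\ge B_{d''}$ and Lemma \ref{lem:round}. Otherwise, Step 1 gives $x_{d''}\le(1-\zeta/2)x_d$. Then
\[
J_{d''}\ge U_{d''}\ge e^{\zeta x_d/2}\,U_d\ge z_dU_d\ge B_d\ge c_0\,C((1-\varepsilon_d)\rho_d),
\]
and \eqref{eq:future} follows again.

Take $d=n^2$ and $d''=m^2$, and sum over $m\ge n$. The resulting lower bounds on $2I_m/m$ decrease in $m$, so their sum is at least the corresponding integral. With $\rho=\rho_d$, a change of variable gives
\[
\frac{\Sigma_n}{c_0}\ge\int_0^{(1-2\zeta)\rho}\frac{C(r)}r\,dr\ge\int_0^{(1-3\zeta)\rho}\frac{C_d(r)}r\,dr\ge\int_0^{\rho}\frac{C_d(r)}r\,dr-3\zeta\,C_d(\rho).
\]
The second inequality uses Lemma \ref{lem:round}, and the third uses the monotonicity of $C_d(r)/r$. By \eqref{eq:BS}, $S_d\le2q_d\Sigma_n+3\zeta B_d$. Since $q_d\to1/2$, $B_d\le I_n$, and $\zeta$ is arbitrary, \eqref{eq:Sbound} follows.

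\medskip\noindent\textbf{Step 5: proof of (ii).} Combining \eqref{eq:cap}, \eqref{eq:rec} and \eqref{eq:Sbound},
\[
I_{n-1}\le I_n+\frac{2+o(1)}n\,(I_n+2\Sigma_n).
\]
Since $M\asymp J$, \eqref{eq:rec} also gives $I_{n-1}\le(1+o(1))I_n$. So $\Sigma_{n-1}\le\Sigma_n+(2+o(1))I_n/n$. Adding the two inequalities,
\[
I_{n-1}+\Sigma_{n-1}\le\Bigl(1+\frac{4+o(1)}n\Bigr)(I_n+\Sigma_n).
\]
Hence $I_n+\Sigma_n\ge n^{-4-o(1)}$.

On the other hand, $C(r_m)\le C(r_n)r_m/r_n$ for $m\ge n$, and $\sum_{m\ge n}r_m/m=O(r_n)$. So \eqref{eq:test} gives $I_n+\Sigma_n=O(n^{-6}+C(r_n))$. Therefore $C(r_n)\ge n^{-4-o(1)}$, that is, $\lambda(r_n)\le n^{2+o(1)}$. This implies $T(y)\le y^{-1+o(1)}$. So
\[
\E X^\alpha=(\alpha-1)\int_0^\infty y^{\alpha-2}\,T(y)\,dy<\infty\qquad\text{for all }\alpha\in(1,2),
\]
contrary to the hypothesis of (ii).

\medskip\noindent\textbf{Step 6: proof of (iii).} Put $v_d=C_d(\rho_d)\sim J_d/c_0$. For large $d$ this sequence is positive. It tends to zero and, by \eqref{eq:slow}, satisfies $\limsup v_{d-1}/v_d\le1$.

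Let $y\ge1$ satisfy $\Pr[y<X<\kappa y]=0$, and put $r=\E[X;\,X>y]>0$. Then $\lambda(\rho)\ge\kappa y$ for $\rho\le r$, and $\lambda(\rho)\le y$ for $\rho>r$. The threshold $k=\Lambda_d(\rho_d)$ lies in the support of $K_d$, so there are two cases. In both, the estimates are uniform in $y$ as $d\to\infty$.
\begin{itemize}
\item If $k<\mu_dy+1$, Lemma \ref{lem:round} gives $\lambda(\rho_d/(1-\varepsilon_d))<\kappa y$. So $\rho_d>(1-\varepsilon_d)r$, and $v_d\ge(1-o(1))\,r/y$.
\item If $k>\kappa\mu_dy-1$, Lemma \ref{lem:round} gives $\lambda((1-\varepsilon_d)\rho_d)>y$. So $(1-\varepsilon_d)\rho_d\le r$, and $v_d\le(1+o(1))\,r/(\kappa y)$.
\end{itemize}
Thus, beyond some index that does not depend on $y$, the sequence $v_d$ avoids the interval $(\kappa^{-2/3}r/y,\ \kappa^{-1/3}r/y)$. These intervals accumulate at zero. So $v_{d-1}/v_d\ge\kappa^{1/3}$ infinitely often, a contradiction.

The last sentence of the proposition follows from the test stated after \eqref{eq:key}. \qed

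\subsection{Proof of Proposition \ref{prop:size}}\label{app:size}

\noindent\textbf{Part (i), upper bound.} Put $\bar J=(1-\beta)c\ell/d$. By Proposition \ref{prop:foc}, $U\le(1+o(1))\bar J$ uniformly in $f$. So $L\ge L_0$, where $L_0\sim\ell/d$ is the value at which $U$ equals this bound. The function $L(1-L)^{d-1}$ decreases on $[1/d,1]$. Evaluating $M$ at $L_0$ therefore gives $M\le(1+o(1))\bar J\ell$. By \eqref{eq:foc} and \eqref{eq:key}, $(1-\beta)\delta\le M$ and $\Wn\le W\le3/8+M/2$. These are the required bounds.

\medskip\noindent\textbf{Part (i), lower bound.} Fix $\zeta\in(0,1)$ and define $\rho_0\sim2\ell/d$ by
\[
\frac\beta4(1-\rho_0/2)^d=(1-\zeta)\bar J .
\]
Give out--degree $d^3$ to a share $\rho_0\mu/d^3$ of the informed consumers, who then hold a share $\rho_0$ of the links. Give the others one of two adjacent integer degrees, so that the overall mean is $\mu$. For large $d$ these degrees are at most $\mu+1$.

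The policy $(1/2,\rho_0)$ has $J=(1-\zeta+o(1))\bar J$. By \eqref{eq:lower}, an optimal policy with $\rho>\rho_0$ would have
\[
J\ge B\ge(1-\beta)cL\,\frac{\mu}{\mu+1}\ge(1-o(1))\bar J .
\]
So every optimal policy has $\rho\le\rho_0$, and hence $S\le B=O(d^{-2})$.

Also $L\le(1/2+\delta)\rho_0$, and $d\delta\rho_0\to0$ by the upper bound. So $U\ge(1-\zeta-o(1))\bar J$, and \eqref{eq:lower} gives $M=zU\ge(1-\zeta-o(1))\bar J\ell$. In particular $U$, $B$ and $S$ are $o(M)$. By \eqref{eq:foc} and \eqref{eq:key}, $(1-\beta)\delta\sim M$ and $W-3/8\sim\Wn-3/8\sim M/2$. Now let $\zeta\to0$.

\medskip\noindent\textbf{Part (ii), upper bound.} We must show that $W-3/8\le1/40$. Let $d\ge2$. By \eqref{eq:foc} and \eqref{eq:W},
\[
W-\frac38\le\frac{3-2q}{8q}\,M-\frac32U .
\]
The coefficient of $M$ decreases in $q$, and $q\ge\max\{L,1/2\}$. If $L\le1/2$, then $(1-L)^d\le e^{-z/2}$, and so
\[
W-\frac38\le\frac18\,(z-3)^+e^{-z/2}\le\frac{e^{-5/2}}4<\frac1{40}.
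\]
If $L>1/2$, put $y=1-L<1/2$. Then
\[
W-\frac38\le\frac\beta{32}\;y^{d-1}\bigl(d+(2d-12)y\bigr).
\]
The expression multiplying $\beta/32$ is at most $1/8$ for $d=2$, at most $d\,2^{1-d}$ for $3\le d\le6$, and at most $d\,2^{2-d}$ for $d\ge7$. Each of these is at most $3/4$, so $W-3/8\le3/128<1/40$.

Now let $d=1$. Then $M\le\beta q/4$, so \eqref{eq:foc} gives $\beta\ge8(1-\beta)\delta$. It follows that $(1-\beta)\delta\le\delta/(1+8\delta)\le1/10$ and that $U\ge2(1-\beta)\delta(1/2-\delta)$. By \eqref{eq:W},
\[
W-\frac38\le(1-\beta)\,\delta\,\Bigl(\frac{5\delta}2-1\Bigr)\le\frac1{10}\cdot\frac14 .
\]

\medskip\noindent\textbf{Part (ii), sharpness.} Let $\beta=4/5$, $K=4d$ and $c<1$. Then $5\pi=q(1-q)+\Gamma(L)-cL$, which is concave and is maximized subject to $0\le L\le q\le1$. For $d=1$ the solution is $L=q=1-c/2$, so $(\pi,W)\to(1/5,2/5)$ as $c\to0$. For $d=2$ it is $L=q=(3-c)/4$, so $(\pi,W)\to(9/40,3/8)$, as stated in the text. \qed

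\subsection{Proof of Proposition \ref{prop:general}}\label{app:general}

The bill is again independent of $p_2$, so $q_2=q_m$. Put $u=1-\Gamma(L)=\E(1-L)^D$, and redefine
\[
U=\beta R_mu,\qquad M=\beta R_mL\Gamma'(L),\qquad x=\ln(1/u),\qquad z=M/U .
\]
Then
\[
J=R_m-\pi=(1-\beta)(R_m-R(q))+U+B>0,\qquad B=(1-\beta)c\,q\,C_d(\rho)\,\omega(L),
\]
where $\omega=\Gamma/(dH)$. Let $\chi$ be the elasticity of $\omega$. Under the link--weighted formula, $\omega=1$ and $\chi=0$. We first establish three estimates.

\medskip\noindent\textbf{(a) The factor $\omega$.} Consider CPR's formula and suppose $u\le1/4$. Markov's inequality gives $H\ge(\Pr[D\le2d]-u)/(2d)\ge1/(8d)$. Splitting at $D=y_0d/2$ and using the floor,
\[
H\le\frac2{y_0d}+O(d^{-3}),\qquad 0\le LH'\le\frac{2}{y_0d}\,L\Gamma'+O(d^{-3}).
\]
So under either formula, $\omega\asymp1$ and $\chi=L\Gamma'/\Gamma-LH'/H=O(M+d^{-2})$.

\medskip\noindent\textbf{(b) Moments.} Let $Z=-D\ln(1-L)$, so that $u=\E e^{-Z}$. For $u\le1/4$, splitting at $Z=2x$ gives $\E[Z^ie^{-Z}]=O(x^iu)$ for $i=1,2$. In particular $M=O(xu)$ when $L$ is bounded away from one.

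\medskip\noindent\textbf{(c) The range $L\asymp\ell/d$.} Here Jensen's inequality gives $u\ge(1-L)^d\ge d^{-A}$. Let $\E^*$ be the expectation under the measure with density $e^{-Z}/u$, so that $z\sim\E^*Z$. Under this measure the event $D\le(y_0-\zeta)d$ has probability $o(1)$, by the floor. Using Jensen's inequality again, and then the second half of the floor condition,
\[
(y_0-\zeta-o(1))\,dL\le\E^*Z\le\ln\E^*e^{Z}=x\le(y_0+\zeta+o(1))\,dL .
\]
Hence $z\sim x\sim y_0dL$. By (b), the elasticity of $M$ with respect to $L$ is $O(1+\E^*Z^2/\E^*Z)=O(\ell)$. These estimates are uniform when $dL/\ell$ stays in a compact subset of $(0,\infty)$.

\medskip\noindent\textbf{The optimal policy.} The policy with $q=q_m$ and $L=2\ell/(y_0d)$ has $u=O(1/d)$. By (a) and \eqref{eq:markov}, it has $J=O(\ell/d)$. So at an optimum $q\to q_m$ and $u=O(\ell/d)$. Since $u\ge(1-L)^d$, we also have $L\ge(1-o(1))\ell/d$. By (a) and (b), $\chi=O(d^{-1/2})$.

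As in Appendix \ref{app:foc}, $q\ge q_m$. For large $d$, the first--order condition in $q$ is
\begin{equation}\label{eq:focgen}
0\le-(1-\beta)\,q\,R'(q)=M-B(1+\chi).
\end{equation}
Thus $M\ge B/2\ge d^{-A}$, and $u\ge d^{-A}$ by (b). Since $u\le e^{-y_0dL/2}+\Pr[D\le y_0d/2]$, it follows that $L\asymp\ell/d$. This replaces Step 1 of Appendix \ref{app:regular}.

Along the perturbation in Step 2 of that proof, (c) shows that $u\le d^{-1+o(1)}$ and that the elasticity of $M$ is $O(\ell)$. By (a) and (b), $\ln\omega$ then changes by $O(|t|d^{-1/2})$, which is absorbed in the error term. So \eqref{eq:markdown} holds.

By \eqref{eq:focgen}, $q-q_m=O(B)$, so $R_m-R(q)=O(B^2)$. As in Step 3, using $\omega\asymp1$ and $z\sim x$, we get $J\sim B$ and $U\sim B/\ell$. Finally, expanding $R'$ at $q_m$ in \eqref{eq:focgen},
\[
W-W_m=(1-\beta)\int_{q_m}^qP-\frac{W_m}{R_m}\,U=(\tau+o(1))\bigl(M-B(1+\chi)\bigr)-\frac{W_m}{R_m}\,U .
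\]
Dividing by $J$ gives the first formula of the proposition. If $\omega=1$, Step 4 applies unchanged and gives the second. \qed

\end{document}
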